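# How to Hedge Many Assets Against an Adversary: Black-Scholes Hedging Survives, Black-Scholes Pricing Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

When Nature moves one asset by small jumps, under a budget on the total of its squared returns, the minimax price of a convex option is the Black-Scholes price. It makes no difference whether Nature must spend the budget at a steady rate. We show that both conclusions fail for options on $d$ assets, each with its own budget $c\le1$. Among at-the-money options, the largest ratio of the minimax price to the Black-Scholes price under the least favorable correlation matrix is
$$(1+o(1))\log\frac{e^{\sqrt{2c\log d}}-1}{\sqrt c}.$$
For fixed $c$, a ratio of order $\sqrt{\log d}$ remains when we compare with models that adapt their correlations but spend variance at a bounded rate. The hedging strategy, however, survives. Running one Black-Scholes hedge per asset is minimax optimal up to a constant that does not depend on $d$. It is exactly optimal for a large class of payoffs, which includes all options to select a subset of the assets.

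## 1 Introduction

A *rainbow option* is a contract whose payoff depends on several assets. Its holder might receive the best of ten stocks, or the right to buy the cheapest combination of fuels that will run a plant. The classical way to price such a contract is to model the assets as correlated geometric Brownian motions [5, 17]. The seller then needs a correlation matrix, and a cautious seller will use the one that makes the option most expensive.

Is that enough to protect the seller against an adversary? For one asset, the corresponding question is well understood. DeMarzo et al. [6] treated hedging as regret minimization under a bound on quadratic variation. Abernethy et al. [2] obtained the Black-Scholes price as the limiting value of a game in which the variance of each round is bounded. Abernethy et al. [1] then replaced the per-round bound by a total budget and found the same limit. So with one asset and a convex payoff, Nature gains nothing by choosing *when* to spend its variance.

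With several assets, a total budget lets Nature run a different clock for each asset. Two existing theories lie on either side of this game. The first bounds the rate at which prices move, and leads to the Black-Scholes-Barenblatt equation; see Lyons [11] and, for a game formulation, Matsuda and Takemura [12]. The second ignores dynamics and maximizes the expected payoff over all joint laws with given marginals. It goes back to Lai and Robbins [10] and Meilijson and Nádas [13], and was applied to baskets by Hobson et al. [8]. Agrawal et al. [3] compared such bounds with the independent coupling. We know of no earlier result that locates the total-budget game between these theories, or determines how the gaps grow with the dimension.

In this paper we do both. Nature can use its clocks to attain the marginal bound exactly for many payoffs, and up to a universal constant for every convex piecewise linear payoff. This identifies an optimal or nearly optimal hedge. We then find, with its leading constant, the largest factor by which the Black-Scholes price can fall short. Finally, we show that the difference between a total budget and a rate constraint can by itself produce a factor of the same order.

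## 2 The Black-Scholes Formula for Several Assets

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$. Write $G(c)=e^{\sqrt cZ-c/2}$ with $Z\sim\mathcal N(0,1)$. There are $d$ assets, each with initial price $1$. Asset $j$ has variance budget $c_j=\sigma_j^2>0$.

We consider convex piecewise linear payoffs
$$g(x)=\max_{i}\{b_i+\langle y_i,x-\mathbf 1\rangle\},$$
where $i$ ranges over a finite menu. The holder picks, in hindsight, a cash amount $b_i$ together with the gains on a portfolio $y_i\in\mathbb R^d$.

We call $g$ *at the money* if every $b_i$ is zero. We call it *two-position* if, for each $j$, the numbers $y_{ij}$ take at most two values. Basket options, spread options, best-of calls and worst-of puts are two-position. So is any option to select a subset of the assets from a given family, with a strike for each subset.

A *model* is a vector $X$ of continuous martingales on a bounded time interval, with $X(0)=0$ and $\langle X_j\rangle\le c_j$. Its prices are $Y_j=\exp(X_j-\langle X_j\rangle/2)$, and we omit the time argument for terminal values. The filtration is generated by finitely many Brownian motions and independent randomness available at time zero. In particular, all martingales are continuous. We compare three prices.

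- **Constant correlation.** $B(g)$ is the supremum of $\mathbb Eg(Y)$ over $Y_j=e^{\sigma_jZ_j-c_j/2}$, where the $Z_j$ are jointly Gaussian and standard.
- **Bounded rate.** $R(g)$ is the supremum of $\mathbb Eg(Y)$ over models on $[0,1]$ with $d\langle X_j\rangle\le c_j\,dt$. This is the continuous-time form of the constraint in [2].
- **Asset by asset.** Split the cash amounts as $b_i=\sum_jb_{ij}$, and put $g_j(x)=\max_i\{b_{ij}+y_{ij}(x-1)\}$. Then $g(x)\le\sum_jg_j(x_j)$, and we define
$$M(g)=\inf_{\text{splittings}}\ \sum_{j}\mathbb E\,g_j(G(c_j)).\tag{1}$$

Computing $M$ is a finite-dimensional convex problem that involves only one-asset Black-Scholes prices.

## 3 The Minimax Hedging Game

The game lasts $n$ rounds. In each round, the Investor places $\Delta_j\in\mathbb R$ dollars in asset $j$. Nature then chooses a return vector $r$, each price $S_j$ is multiplied by $1+r_j$, and the Investor earns $\langle\Delta,r\rangle$. After the last round the Investor pays $g(S)$.

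**Constraining Nature.** Each asset separately obeys the two constraints of [1]. The squares of its returns sum to at most $c_j$, and no return exceeds $\zeta$ in absolute value.

**The Minimax Option Price.** With operations on vectors taken coordinatewise, the value with $m$ rounds left is
$$V_\zeta(S;c,m)=\inf_{\Delta\in\mathbb R^d}\ \sup_{|r_j|\le\min\{\zeta,\sqrt{c_j}\}}\Big[-\langle\Delta,r\rangle+V_\zeta\big((1+r)S;\,c-r^2,\,m-1\big)\Big],\tag{2}$$
where $V_\zeta(S;c,0)=g(S)$. Fix a sequence $\zeta_n\to0$ with $\liminf n\zeta_n^2>\sum_jc_j$. For $d=1$ this is the hypothesis of [1].

We write $V(g)$ for any limit point of $V_{\zeta_n}(\mathbf 1;c,n)$. Every statement below holds for all limit points.

## 4 Asymptotic Results

Our first theorem concerns the asset-by-asset hedge. Let $g_\kappa(x)=g(\mathbf 1+\kappa(x-\mathbf 1))$ be the option with all positions scaled by $\kappa$.

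**Theorem 1.** *We always have $B(g)\le R(g)\le V(g)\le M(g)$. Moreover:*

*(a) There is a universal $\kappa>0$ such that $V(g)\ge M(g_\kappa)$ whenever all $c_j\le1$. In particular, $\kappa M(g)\le V(g)\le M(g)$ at the money, in every dimension.*

*(b) If $g$ is two-position, then $V(g)=M(g)$ for all budgets.*

*(c) There is a three-item menu on two assets for which $V(g)<M(g)$.*

In the next two theorems, all budgets equal $c=\sigma^2\in(0,1]$. The suprema run over nonlinear at-the-money payoffs on $d$ assets.

**Theorem 2.** *As $d\to\infty$, uniformly in $c\in(0,1]$,*
$$\sup_g\frac{V(g)}{B(g)}=(1+o(1))\,\Lambda(d,c),\qquad\Lambda(d,c):=\log\frac{e^{\sqrt{2c\log d}}-1}{\sqrt c}.$$

The ratio is therefore asymptotic to $\sqrt{2c\log d}$ for fixed $c$, and to $\frac12\log\log d$ when $c\le1/\log d$.

**Theorem 3.** *For fixed $c\in(0,1]$, we have $\sup_gV(g)/R(g)=\Theta(\sqrt{\log d})$.*

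Thus the relaxation made in [1], which costs the Investor nothing for one asset, can cost an unbounded factor for many.

## 5 Lower Bound

In this section we construct strategies for Nature. The first three lemmas are proved in Appendix A.

**Lemma 4.** *Every model satisfies $V(g)\ge\mathbb Eg(Y)$.*

This gives $B\le R\le V$. Next we need the dual form of (1). Define
$$\Psi_j(p)=\Phi(\Phi^{-1}(p)+\sigma_j)-p.$$
This is the largest value of $\mathbb E[G(c_j)-1;A]$ over events $A$ of probability $p$. We drop the index $j$ when it is clear.

Let $I$ be a random menu item with law $\pi$. Breaking ties at random, choose uniform variables $u_j\in(0,1)$, called *ranks*, such that $y_{Ij}$ is a nonincreasing function of $u_j$. Then
$$y_{Ij}=\text{constant}+\int\mathbf 1\{u_j\le p\}\,\nu_j(dp),$$
where $\nu_j$ is a finitely supported measure on $(0,1)$. Its mass is at most $\max_iy_{ij}-\min_iy_{ij}$. The following duality is of a known type [13, 14].

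**Lemma 5.** $M(g)=\max_\pi\big\{\langle\pi,b\rangle+\sum_j\int\Psi_j\,d\nu_j\big\}$.

If a model is defined on the same probability space as $(I,u)$, then bounding $g$ below by its $I$th item gives
$$\mathbb Eg(Y)\ge\langle\pi,b\rangle+\sum_j\int\mathbb E[Y_j-1;\,u_j\le p]\,\nu_j(dp).\tag{3}$$
Nature's task is to bring each integrand close to $\Psi_j(p)$. To compare different values of $p$, put
$$H^+(x)=\frac{\Psi(\bar\Phi(x))}{\bar\Phi(x)},\qquad H^-(x)=\frac{\Psi(\Phi(x))}{\bar\Phi(x)},\qquad x_N=\bar\Phi^{-1}(1/N).$$

**Lemma 6.** *The following hold uniformly in $\sigma\in(0,1]$.*

*(a) The functions $H^\pm$ are increasing, $\sigma/2\le H^\pm(0)\le\sigma$, and $(\log H^\pm)'\le5$ on $[0,\infty)$.*

*(b) $|\log H^+(x)-\log(e^{\sigma x}-1)|\le5$ for $x\ge1$.*

*(c) $(\log H^-)'(x)\le(1+o(1))(\log H^+)'(x)$ as $x\to\infty$.*

*(d) $\bar\Phi(x+s)\le e^{-sx}\bar\Phi(x)$ for $s\ge0$. Also $x_{N+1}\le x_N+1$ for $N\ge2$, and $x_N=\sqrt{2\log N}+o(1)$.*

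### 5.1 Betting on an Event

An asset with its own clock can correlate perfectly with any one event, however information about that event arrives. Nature sets the price and the remaining budget so that the Black-Scholes value of a digital option always equals the conditional probability of the event. The construction inverts the martingale used in Bass's embedding [4]. A related comparison with half-spaces by time change appears in Eldan [7].

**Lemma 7.** *Let $A$ be a terminal event with $\mathbb P(A\mid\mathcal F_0)=p\in(0,1)$, and let $\Pi_t=\mathbb P(A\mid\mathcal F_t)$. There is a price process with budget $\sigma^2$, determined by the path of $\Pi$, such that $\mathbb E[Y-1;A]=\Psi(p)$.*

We say that such an asset *bets on* $A$.

*Proof.* Let $T$ be the first time that $\Pi$ reaches $\{0,1\}$, so that $\Pi_T=\mathbf 1_A$. For $t<T$, put
$$\Gamma_t=\int_0^t\frac{d\langle\Pi\rangle_s}{\phi(\Phi^{-1}(\Pi_s))^2},\qquad\xi_t=e^{-\Gamma_t/2}\Phi^{-1}(\Pi_t)-\Phi^{-1}(p).$$
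Since $(\Phi^{-1})''=\Phi^{-1}/\phi(\Phi^{-1})^2$, Itô's formula gives $d\xi=e^{-\Gamma/2}\,d\Pi/\phi(\Phi^{-1}(\Pi))$. Hence $\langle\xi\rangle_t=1-e^{-\Gamma_t}\le1$. It follows that $\xi$ has a finite limit at $T$, and extends to a continuous martingale stopped at $T$.

Because $|\Phi^{-1}(\Pi_t)|\to\infty$ as $t\uparrow T$, we must have $\Gamma_T=\infty$, and so $\langle\xi\rangle_T=1$. By the Dambis-Dubins-Schwarz theorem [16], $\xi_T$ is standard normal.

Finally, $\xi_T+\Phi^{-1}(p)$ is nonnegative on $A$ and nonpositive off $A$. Thus $A=\{\xi_T>-\Phi^{-1}(p)\}$ almost surely, and we may take $X=\sigma\xi$. ∎

*Proof of the lower bound in Theorem 1(b).* Take $\pi$ optimal in Lemma 5, and realize $(I,u)$ as a function of the endpoint of a Brownian motion. Each $\nu_j$ has at most one atom $p_j$. Let asset $j$ bet on $\{u_j\le p_j\}$, or stay constant if there is no atom. The right side of (3) is then $M(g)$, and Lemma 4 applies. ∎

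### 5.2 A Tournament

For a general payoff, an asset must correlate with many events at once. We let it wait until it sees which event is worth a bet.

*Proof of Theorem 1(a).* Take $\pi$ optimal for $g_\kappa$. Passing from $g$ to $g_\kappa$ multiplies each $\nu_j$ by $\kappa$. By (3), it is enough to find a model with
$$\mathbb E[Y_j-1;\,u_j\le p]\ge\kappa\Psi_j(p)\tag{4}$$
at every atom $p$ of every $\nu_j$.

Put $\epsilon_N=\bar\Phi(x_N+2)$. This sequence is decreasing, and it is summable because $\epsilon_N\le e^{-2x_N}/N$. Hence
$$\eta=\tfrac12\prod_{N\ge3}(1-\epsilon_N)$$
is a positive universal constant. Choose $Q\ge3$ so that $\epsilon_Q<\min\{p,1-p\}$ at every atom.

Take $Q$ candidates. Each carries an independent copy of $(I,u)$, revealed at time zero, and an independent Brownian motion. At each integer time, eliminate the survivor whose Brownian motion had the smallest increment over the preceding unit interval. Define $(I,u)$ to be the copy carried by the winner. It has the correct law.

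Fix $j$, and call a candidate's value of $u_j$ its rank. Suppose that, when $N$ survivors remain, asset $j$ bets that the survivor $a$ of smallest rank will win. Conditionally on the past, $\mathbb E[Y_j-1;\,a\text{ wins}]=\Psi(1/N)$. The bet is symmetric in the other survivors and has mean zero. So the corresponding value for each of them is $-\Psi(1/N)/(N-1)$. If $D$ survivors have rank at most $p$, the conditional value of the left side of (4) is therefore
$$\Psi(1/N)\,\frac{N-D}{N-1}\,\mathbf 1\{D\ge1\}\ \ge\ 0.\tag{5}$$

The *long rule* places this bet at the first stage at which $N\ge3$ survivors include one of rank at most $\epsilon_N$. If there is no such stage, it bets at $N=2$. Let $T$ be the number of survivors when it bets. The backed candidate wins with conditional probability $1/T$, so (5) gives
$$\mathbb E[Y_j-1;\,u_j\le p]=\mathbb E\Big[H^+(x_T)\frac{T-D}{T-1};\ D\ge1,\ \text{the backed candidate wins}\Big].\tag{6}$$

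List the ranks in reverse order of elimination as $U_1,\dots,U_Q$, so that $U_1=u_j$. They are independent and uniform. For an atom $p=\bar\Phi(x)\le1/2$, consider the event
$$\mathcal E=\{U_1\le p,\quad U_2>1/2,\quad U_a>\epsilon_a\text{ for }3\le a\le Q\}.$$
Its probability is at least $\eta p$. On $\mathcal E$, no other candidate can trigger a bet, and the rule backs the winner. Moreover $T$ is a function of $U_1$, and $T\ge N_p$, where $N_p$ is the largest $N$ such that $N=2$ or $p\le\epsilon_N$.

Since $p>\epsilon_{N_p+1}$, we have $x\le x_{N_p}+3$. Thus $H^+(x_T)\ge e^{-15}H^+(x)$ on $\mathcal E$. Given $\mathcal E$ and $U_1$, each of $U_2,\dots,U_T$ exceeds $p$ with probability at least $1/2$. So $(T-D)/(T-1)$ has conditional mean at least $1/2$. Restricting (6) to $\mathcal E$ yields
$$\mathbb E[Y_j-1;\,u_j\le p]\ge\tfrac12\eta e^{-15}\,pH^+(x)=\tfrac12\eta e^{-15}\,\Psi(p).$$

The *short rule* uses the ranks $1-u_j$ and bets that the chosen candidate will lose. Then $\mathbb E[1-Y_j;\,a\text{ wins}]=\Psi(1-1/N)=H^-(x_N)/N$. Also
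$$\mathbb E[Y_j-1;\,u_j\le p]=\mathbb E[1-Y_j;\,1-u_j\le1-p].$$
The same argument, with $H^-$ in place of $H^+$, gives the same bound for atoms $p\ge1/2$.

Both rules give a nonnegative value for every $p$. Letting each asset choose its rule by a fair coin proves (4) with $\kappa=\eta e^{-15}/4$. ∎

We have made no attempt to optimize $\kappa$.

## 6 Upper Bound

### 6.1 The Hedge

We use [1, Theorem 4]. Let $h\ge0$ be convex, $L$-Lipschitz and linear on $[K,\infty)$, and let $\zeta\le1/16$. That theorem bounds the value of the one-asset game, for any number of rounds, by
$$\mathbb Eh(S\,G(c))+\big(18c+8/\sqrt{2\pi}\big)LK\zeta^{1/4}.\tag{7}$$
The bound is achieved by the Black-Scholes hedge computed from the remaining budget. Adding an affine function to $h$ removes the requirement $h\ge0$.

Fix a splitting. Nature's moves form a product set, so induction in (2) bounds the value for $g$ by the sum of the one-asset values for the $g_j$. Apply (7), let $n\to\infty$, and minimize over splittings. This proves $V\le M$ and completes Theorem 1(a) and (b). Part (c) is proved in Appendix D.

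### 6.2 Intuition for Theorem 2

A constant-correlation model can hold a tournament too, but it must decide the tournament in one step. With $N$ candidates, it earns about $H^+(x_N)$ per unit of probability on every event much rarer than $1/N$. The marginal bound earns $H^+(x)$ on an event of probability $\bar\Phi(x)$. Matching this at all depths takes a combination of tournaments with weights $d\log H^+(x)$. Depths beyond $\sqrt{2\log d}$ are negligible, so the total weight is about $\Lambda(d,c)$.

### 6.3 Proof of the Upper Bounds in Theorems 2 and 3

Since $V\le M$ and $R\ge B$, it suffices to prove $M\le(1+o(1))\Lambda B$.

Take $\pi$ optimal in Lemma 5, and let $\nu=\sum_j\nu_j$. Define measures $\mu^\pm$ on $[0,\infty)$ as follows. An atom of $\nu$ at $\bar\Phi(x)\le1/2$ becomes an atom of $\mu^+$ at $x$. An atom at $\Phi(x)>1/2$ becomes an atom of $\mu^-$ at $x$. In both cases the mass is multiplied by $\bar\Phi(x)$. Since $b=0$, we have $M=\sum_\pm\int H^\pm\,d\mu^\pm$.

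Take $N$ candidates with independent copies of $(I,u)$ and independent standard normal scores $Z_a$. The highest score wins. Each asset looks at the ranks and then either goes long, with $Y_j=e^{\sigma Z_a-c/2}$ for the candidate of smallest rank, or goes short, with $Y_j=e^{-\sigma Z_a-c/2}$ for the candidate of largest rank.

Given the ranks, this is a constant-correlation model, so the left side of (3) is at most $B$. By the symmetry argument behind (5), every configuration of ranks contributes a nonnegative amount to every integrand in (3).

**Two candidates.** Let $N=2$ and let every asset go long. Then
$$\mathbb E[Y_j-1;\,u_j\le p]=2p(1-p)\big(\Phi(\sigma/\sqrt2)-\tfrac12\big)\ge\tfrac\sigma4\min\{p,1-p\}.$$
Therefore
$$(\mu^++\mu^-)[0,\infty)\le4B/\sigma.\tag{8}$$

**Many candidates.** For large $x$, put $\delta=x^{-1/2}$ and $N=\lceil1/\bar\Phi(x-\delta/2)\rceil$. By Lemma 6(d), $N\bar\Phi(x)\to0$ and $N\bar\Phi(x-\delta)\to\infty$ as $x\to\infty$. Each asset selects the candidate whose rank is closest to $\{0,1\}$. It goes long if that rank is below $1/2$, and short otherwise.

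Let $Z'$ be the largest score other than $Z_a$. For a long position,
$$\mathbb E[Y_j-1;\,a\text{ wins}]=\mathbb E\Psi(\bar\Phi(Z'))\ge H^+(x-\delta)\,\mathbb P(Z_a>Z'\ge x-\delta)=(1-o(1))\frac{H^+(x)}N.$$
The last step uses Lemma 6(a), and the fact that the second largest score exceeds $x-\delta$ with probability tending to one.

For $p\le\bar\Phi(x)$, the probability that one rank is at most $p$ and all others lie in $(p,1-p)$ is $Np(1-2p)^{N-1}=(1-o(1))Np$. So the integrand in (3) at $p$ is at least $(1-o(1))pH^+(x)$. In the same way, short positions give at least $(1-o(1))pH^-(x)$ at $1-p$.

Hence, for each $\varepsilon>0$, there is an $x_0$ depending only on $\varepsilon$ such that
$$\sum_\pm H^\pm(x)\,\mu^\pm[x,\infty)\le(1+\varepsilon)B\qquad(x\ge x_0).\tag{9}$$

**Integration.** Enlarge $x_0$ so that Lemma 6(c) holds with factor $1+\varepsilon$, and put $x_*=\sqrt{2\log d}+1$. By (8), (9) and Lemma 6,
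$$\begin{aligned}\sum_\pm\int_{[0,x_*]}H^\pm\,d\mu^\pm&\le4e^{5x_0}B+\int_{x_0}^{x_*}\sum_\pm(H^\pm)'(x)\,\mu^\pm[x,\infty)\,dx\\&\le4e^{5x_0}B+(1+\varepsilon)^2B\log\frac{H^+(x_*)}{H^+(x_0)}.\end{aligned}$$
The last logarithm is at most $\Lambda+O(1)$.

It remains to treat atoms with $x>x_*$. At these, $\Psi\le\sigma\phi(x_*-1)\le\sigma/d$. Taking independent assets and applying Jensen's inequality gives, for each $j$,
$$B\ge\mathbb E\max_iy_{ij}(G(c)-1)=\big(\max_iy_{ij}-\min_iy_{ij}\big)\big(2\Phi(\sigma/2)-1\big).$$
Since $2\Phi(\sigma/2)-1\ge\sigma/3$, the mass of $\nu$ is at most $3dB/\sigma$. These atoms thus contribute at most $3B$.

Finally, $\Lambda\ge\log\sqrt{2\log d}\to\infty$, and $\varepsilon$ was arbitrary. ∎

## 7 An Extremal Option

We now construct an option whose assets fall into pools, each of which rewards a tournament of a different size.

Let $\ell$ be the largest integer with $\ell2^\ell\le d$, and let $1\le k_0\le\ell$. For $k_0\le k\le\ell$, pool $k$ consists of assets $(k,a)$ with $a\in\mathbb Z_2^\ell$. Any remaining assets are unused.

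Choose $A_k\subset\mathbb Z_2^\ell$ of size $2^{\ell-k}$ on which every nontrivial character has average at most $\sqrt{4\ell/|A_k|}$ in absolute value. Such a set exists. By Hoeffding's inequality for sampling without replacement [9], a random set fails for a given character with probability at most $2e^{-2\ell}$, and there are fewer than $2^\ell$ such characters.

For $i\in\mathbb Z_2^\ell$, let $P_{k,i}$ be the average price of the assets $(k,a)$ with $a\in i+A_k$. Let $\bar P_k$ be the average over the whole pool, and put $F_{k,i}=P_{k,i}-\bar P_k$. Parseval's identity gives
$$\sum_iF_{k,i}^2\le4\ell\,2^k\cdot2^{-\ell}\sum_a(Y_{k,a}-1)^2.\tag{10}$$

Put $z_k=\sqrt{2k\log2}$ and $h_k=2^k\Psi(2^{-k})=H^+(x_{2^k})$. For large $k$, Lemma 6 gives, with universal constants,
$$h_k\asymp e^{\sigma z_k}-1,\qquad0<\log(h_{k+1}/h_k)\le C/z_k.\tag{11}$$
The option is
$$g^*=\max_{i\in\mathbb Z_2^\ell}\ \sum_{k=k_0}^\ell w_k(P_{k,i}-1),\qquad w_k=\frac1{h_k}-\frac1{h_{k+1}}.$$
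It is at the money and two-position. Under the uniform law on the menu, each asset of pool $k$ is held with probability $2^{-k}$. If $k_0\to\infty$, then Theorem 1(b), Lemma 5 and (11) give
$$V(g^*)\ge\sum_kw_kh_k=(1-o(1))\log\frac{h_{\ell+1}}{h_{k_0}}.\tag{12}$$

The next two lemmas are proved in Appendices B and C.

**Lemma 8.** *If $k_0=\lceil\log^3\ell\rceil$, then $B(g^*)\le1+o(1)$, uniformly in $c\in(0,1]$.*

**Lemma 9.** *If $k_0=\lceil\ell/4\rceil$ and $c\in(0,1]$ is fixed, then $R(g^*)=O(1)$.*

*Proof of the lower bounds in Theorems 2 and 3.* Since $z_{\ell+1}=\sqrt{2\log d}+o(1)$, we have $\log(h_{\ell+1}/\sigma)=\Lambda+O(1)$. For every $z>0$,
$$\log z+\sigma z/2\le\log\frac{e^{\sigma z}-1}\sigma\le\log z+\sigma z.$$
With $k_0=\lceil\log^3\ell\rceil$, this shows that $\log(h_{k_0}/\sigma)=o(\Lambda)$ uniformly in $c$. Theorem 2 now follows from (12) and Lemma 8.

With $k_0=\lceil\ell/4\rceil$ and $c$ fixed, the right side of (12) is $(\frac12-o(1))\sqrt{2c\log d}$. Theorem 3 follows from Lemma 9. ∎

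## References

[1] J. Abernethy, P. L. Bartlett, R. M. Frongillo, and A. Wibisono. How to hedge an option against an adversary: Black-Scholes pricing is minimax optimal. In *NIPS*, 2013.

[2] J. Abernethy, R. M. Frongillo, and A. Wibisono. Minimax option pricing meets Black-Scholes in the limit. In *STOC*, 2012.

[3] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 60, 2012.

[4] R. F. Bass. Skorokhod imbedding via stochastic integrals. In *Séminaire de Probabilités XVII*, 1983.

[5] F. Black and M. Scholes. The pricing of options and corporate liabilities. *Journal of Political Economy*, 81, 1973.

[6] P. DeMarzo, I. Kremer, and Y. Mansour. Online trading algorithms and robust option pricing. In *STOC*, 2006.

[7] R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Inventiones Mathematicae*, 201, 2015.

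[8] D. Hobson, P. Laurence, and T.-H. Wang. Static-arbitrage upper bounds for the prices of basket options. *Quantitative Finance*, 5, 2005.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[10] T. L. Lai and H. Robbins. Maximally dependent random variables. *Proceedings of the National Academy of Sciences*, 73, 1976.

[11] T. J. Lyons. Uncertain volatility and the risk-free synthesis of derivatives. *Applied Mathematical Finance*, 2, 1995.

[12] T. Matsuda and A. Takemura. Game-theoretic derivation of upper hedging prices of multivariate contingent claims and submodularity. arXiv:1806.07626, 2018.

[13] I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, 16, 1979.

[14] K. Natarajan, M. Song, and C.-P. Teo. Persistency model and its applications in choice modeling. *Management Science*, 55, 2009.

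[15] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.

[16] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

[17] R. M. Stulz. Options on the minimum or the maximum of two risky assets. *Journal of Financial Economics*, 10, 1982.

# Supplementary Material

## A Proofs of Lemmas 4, 5 and 6

*Proof of Lemma 4.* Prices in a model, taken at any stopping time, have second moments at most $e^{c_j}$. Since $g$ is Lipschitz, we may replace $X$ by $\theta X$ with $\theta<1$ and let $\theta\uparrow1$ at the end. So assume $\langle X_j\rangle\le\theta^2c_j$.

Write $\zeta=\zeta_n$. Sample the prices each time the vector $\rho$ of returns since the previous sample reaches Euclidean length $\zeta$, and also at the terminal time. The sampled returns $r_1,r_2,\dots$ are martingale differences. By Itô's formula,
$$\sum_kr_{kj}^2=\int2\rho_j(1+\rho_j)\,dX_j+\int(1+\rho_j)^2\,d\langle X_j\rangle.$$
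Since $|\rho_j|\le\zeta$, this converges in probability to $\langle X_j\rangle$.

Nature plays $r_1,r_2,\dots$, but switches permanently to zero if some remaining budget falls below $\zeta^2$. This is an admissible martingale difference sequence. By backward induction in (2), the value of the game is at least its expected payoff.

With probability tending to one, $\sum_kr_{kj}^2\le c_j-\zeta^2$ for every $j$. On this event no switch occurs. All nonzero steps except the last have length $\zeta$, so there are at most $\sum_jc_j/\zeta^2$ of them, which is at most $n$ for large $n$. The final price then equals $Y$. The second moment bound shows that the complementary event contributes $o(1)$. ∎

*Proof of Lemma 5.* Given $\pi$, put $G_j=\exp(-\sigma_j\Phi^{-1}(u_j)-c_j/2)$. This has the law of $G(c_j)$, and $\mathbb E[G_j-1;\,u_j\le p]=\Psi_j(p)$. The expression being maximized is therefore
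$$\mathbb E[b_I+\langle y_I,G-\mathbf 1\rangle]\le\mathbb Eg(G)\le M.$$

For the converse, regard $M$ as a function of $b$. It is finite and convex, so it has a subgradient $\pi$ at $b$. It is also monotone and commutes with adding a constant, so $\pi$ is a probability vector. Let
$$f_j(\beta)=\mathbb E\max_i\{\beta_i+y_{ij}(G_j-1)\}.$$
For any vectors $\beta^1,\dots,\beta^d$, the subgradient inequality at $\sum_j\beta^j$ gives
$$M-\langle\pi,b\rangle\le\sum_j\big[f_j(\beta^j)-\langle\pi,\beta^j\rangle\big].$$

Now $y_{Ij}$ is a nondecreasing step function of $G_j$. So $y_{Ij}=\varphi_j'(G_j)$ almost surely, for some convex piecewise linear $\varphi_j$. When $\pi_i>0$, choose $\beta_i^j$ so that $\beta_i^j+y_{ij}(x-1)$ supports $\varphi_j$. Send the other coordinates to $-\infty$. Then
$$f_j(\beta^j)\to\mathbb E\varphi_j(G_j)=\mathbb E[\beta_I^j+y_{Ij}(G_j-1)],$$
and the $j$th bracket tends to $\int\Psi_j\,d\nu_j$. ∎

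*Proof of Lemma 6.* We use standard properties of the normal hazard rate $\lambda=\phi/\bar\Phi$. It satisfies $0<\lambda'<1$ and $\lambda(x)>x$ everywhere, and $\lambda'(x)\to1$ as $x\to\infty$. Also $\lambda(x)\le x+1$ for $x\ge0$, and $\lambda(-1)>1/4$.

Put $J^+(x)=\int_{x-\sigma}^x\lambda$ and $J^-(x)=\int_x^{x+\sigma}\lambda$. Then $H^+=e^{J^+}-1$ and $H^-=1-e^{-J^-}$, and $0<(J^\pm)'<\sigma$. For $x\ge0$ we have $J^-\ge J^+\ge\sigma/4$, so
$$\frac{(J^+)'}{J^+}\le(\log H^+)'\le(J^+)'\Big(1+\frac1{J^+}\Big)\le5,\qquad(\log H^-)'\le\frac\sigma{J^+}\le4.$$
Together with $H^\pm(0)=2\Phi(\sigma)-1$, this proves (a). Since $(J^+)'=(1-o(1))\sigma$, it also proves (c).

The bounds $\sigma(x-1)\le J^+(x)\le\sigma(x+1)$ give $H^+(x-1)\le e^{\sigma x}-1\le H^+(x+1)$, and (b) follows from (a). For (d), use $(\log\bar\Phi)'=-\lambda$, the inequality $\lambda(0)>\log(3/2)$, and $\bar\Phi(x)\sim\phi(x)/x$. ∎

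## B Proof of Lemma 8

Fix a constant-correlation model. Let $I$ be a maximizing item, and put $\pi_i=\mathbb P(I=i)$. Then
$$\mathbb Eg^*=\sum_{k,i}w_k\,\mathbb E[P_{k,i}-1;\,I=i].$$
Let $\gamma=\lceil12\log_2\ell\rceil$. Call the pair $(k,i)$ *heavy* if $\pi_i>2^{-k-\gamma}$, and *light* otherwise.

**Heavy pairs.** Each expectation in the sum is at most $\Psi(\pi_i)$. Fix $i$, and let $k$ be the smallest level at which it is heavy. The weights telescope and $\Psi(p)/p$ is decreasing, so the heavy pairs containing $i$ contribute at most
$$\Psi(\pi_i)/h_k\le\pi_i\,h_{k+\gamma}/h_k\le\pi_i\,e^{C\gamma/z_{k_0}}.$$
Since $\gamma=o(z_{k_0})$, all heavy pairs together contribute at most $1+o(1)$.

**Light pairs.** Write $P_{k,i}-1=(\bar P_k-1)+F_{k,i}$. The first term contributes at most
$$\sum_kw_k\,\mathbb E|\bar P_k-1|\le\sqrt{e^c-1}\,/\,h_{k_0}=o(1).$$

For the second term we use Nelson's inequality [15]. For $q\ge2$, the Gaussian noise operator with correlation $(q-1)^{-1/2}$ is a contraction from $L^2$ to $L^q$. This operator maps the prices with variance $(q-1)c$ to those with variance $c$. Applying (10) to the former gives
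$$\sum_i\|F_{k,i}\|_q^2\le4\ell\,2^k\big(e^{(q-1)c}-1\big).$$
For an integer $t\ge k+\gamma$, let $\mathcal I_t=\{i:2^{-t-1}<\pi_i\le2^{-t}\}$. By the Hölder and Cauchy-Schwarz inequalities,
$$\sum_{i\in\mathcal I_t}\mathbb E[F_{k,i};\,I=i]\le\sum_{i\in\mathcal I_t}\pi_i^{1-1/q}\|F_{k,i}\|_q\le2^{(t+1)/q}\sqrt{4\ell\,2^{k-t}\big(e^{(q-1)c}-1\big)}.$$

Take $q=1+\min\{z_t^2,z_t/\sigma\}$. Then $2^{(t+1)/q}\le Ce^{\sigma z_t/2}$ and $e^{(q-1)c}-1\le\sigma^2z_t^2e^{\sigma z_t}$. By (11), $w_k\le C/(\sigma e^{\sigma z_k})$. The contribution of level $k$ and the set $\mathcal I_t$ is thus at most
$$C\sqrt\ell\;2^{(k-t)/2}\,z_t\,e^{\sigma(z_t-z_k)}.$$
We have $z_t-z_k\le(t-k)\log2/z_k$. Once $z_{k_0}\ge8$, this gives
$$z_te^{\sigma(z_t-z_k)}\le z_ke^{2(z_t-z_k)}\le z_k2^{(t-k)/4}.$$
Summing over $t\ge k+\gamma$ and $k\le\ell$ gives $O(\ell^22^{-\gamma/4})=o(1)$. ∎

## C Proof of Lemma 9

Constants in this appendix may depend on $c$. Put $z=z_\ell$, so that $z/2\le z_k\le z$ at every level and there are $O(z^2)$ levels. By (11), $w_ke^{\sigma z_k}\le C/z$. Keep $\gamma=\lceil12\log_2\ell\rceil$, and put $\delta_k=2^{-k-\gamma}$.

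Fix a bounded-rate model. Any average $P$ of its prices has volatility at most $\sigma$. Hence
$$P(t)^qe^{-q^2ct/2}\ \text{ is a supermartingale for every }q\ge1.\tag{13}$$
Let $I$ be a maximizing item, and put $\Pi_i(t)=\mathbb P(I=i\mid\mathcal F_t)$.

**Reduction.** For a pair $(k,i)$, let $\tau$ be the first time at which $\Pi_i\ge\delta_k$. On $\{I=i\}$ we have $\tau\le1$. Optional stopping gives
$$\sum_i\delta_k\,\mathbb P(\tau\le1)\le1.\tag{14}$$
On $\{\tau\le1\}$, let $\tau'$ be $\tau$ rounded up to a multiple of $1/\lceil z\rceil$. Suppressing the indices $k$ and $i$, define
$$\theta=\frac\sigma{z_k},\qquad\rho=\frac{P_{k,i}(\tau')}{P_{k,i}(\tau)},\qquad v=\frac{\Pi_i(\tau')}{\delta_k},\qquad D=\big(P_{k,i}(\tau)-e^{1+\sigma z\tau/8}\big)^+.$$

Note that $\delta_k^{-\theta}\le Ce^{\sigma z_k/2}$. For a stopping time $T\le1$, Hölder's inequality and (13) with $q=1/\theta$ give
$$\begin{aligned}\mathbb E[P_{k,i}(1)\mathbf 1\{I=i\}\mid\mathcal F_T]&\le P_{k,i}(T)\,\Pi_i(T)^{1-\theta}\,e^{\sigma z_k(1-T)/2}\\&\le Ce^{\sigma z_k}\,\delta_k\,P_{k,i}(T)\,\big(\Pi_i(T)/\delta_k\big)^{1-\theta}\,e^{-\sigma zT/4}.\end{aligned}$$
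Now write
$$P_{k,i}(1)\le\frac{P_{k,i}(1)}{P_{k,i}(\tau)}\big(D+e^{1+\sigma z\tau/8}\big).$$
Apply the preceding bound to the first term at $T=\tau$, where $\Pi_i/\delta_k\ge1$, and to the second term at $T=\tau'$. This gives
$$\mathbb Eg^*\le\frac Cz\sum_{k,i}\Big(\mathbb E[D;\,I=i]+\delta_k\,\mathbb E\big[e^{-\sigma z\tau'/8}\rho\,v^{1-\theta};\,\tau\le1\big]\Big).\tag{15}$$
We show that the double sum is $O(z)$.

**The first term.** We have
$$D\le|F_{k,i}(\tau)|+\sup_t\big(\bar P_k(t)-e^{1+\sigma zt/8}\big)^+.$$
If $\tau=0$, then $F_{k,i}(\tau)=0$. If $0<\tau\le1$, then $\Pi_i(\tau)=\delta_k$. Since $F_{k,i}^2$ is a submartingale, (10) gives
$$\sum_i\mathbb E[F_{k,i}(\tau)^2;\,I=i]\le\delta_k\sum_i\mathbb EF_{k,i}(1)^2\le4\ell\,2^{-\gamma}(e^c-1)=O(\ell^{-11}).$$

Next let $\Xi=\sup_t\bar P_k(t)e^{-\sigma zt/8}$ and $q=z/(4\sigma)$. By (13) and the maximal inequality, $\mathbb P(\Xi>y)\le y^{-q}$. For large $z$, the supremum in the bound on $D$ therefore has mean at most
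$$e^{\sigma z/8}\,\mathbb E(\Xi-e)^+\le e^{1-z/8}.$$
Using Cauchy-Schwarz for the $F$ term and summing over levels, we obtain $\sum_{k,i}\mathbb E[D;\,I=i]=o(1)$.

**The second term.** Now let $q=2/\theta-1$, so that $z-1\le q\le2z/\sigma$. Distinguishing whether or not $\rho\le e^2v^{\theta/2}$ gives
$$\rho\,v^{1-\theta}\le e^2v^{1-\theta/2}+e^2(\rho/e^2)^q.$$
Since $\tau'-\tau\le1/z$, (13) gives $\mathbb E[\rho^q\mid\mathcal F_\tau]\le e^{q^2c/(2z)}\le e^q$. By (14), the last summand contributes at most $e^{3-z}$ per level.

Because $\delta_kv=\Pi_i(\tau')$, what remains is $e^2$ times
$$\sum_{k,i}\mathbb E\big[e^{-\sigma z\tau'/8}v^{-\theta/2};\,I=i\big].\tag{16}$$
Take $i=I$, and group the levels by the value $t$ of $\tau'$. Let $\Pi_i^*(t)=\max_{s\le t}\Pi_i(s)$. Every level in the group satisfies $\delta_k\le\Pi_I^*(t)$. Since $\sigma/z\le\theta\le2\sigma/z$,
$$v^{-\theta/2}\le\Big(\frac{\delta_k}{\Pi_I^*(t)}\Big)^{\sigma/(2z)}\Big(\frac{\Pi_I^*(t)}{\Pi_I(t)}\Big)^{\sigma/z}.$$
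The sum of the first factor over the group is bounded by a geometric series with sum $O(z)$. For the second factor, put $\pi_i=\mathbb P(I=i)$. The maximal inequality $\mathbb P(\Pi_i^*(t)\ge y)\le\pi_i/y$ gives
$$\mathbb E\,\frac{\Pi_I^*(t)}{\Pi_I(t)}\le\sum_i\mathbb E\,\Pi_i^*(t)\le\sum_i\pi_i\Big(1+\log\frac1{\pi_i}\Big)\le1+\ell.$$
By Jensen's inequality, the second factor has mean at most $(1+\ell)^{\sigma/z}=O(1)$.

Finally, the sum of $e^{-\sigma zt/8}$ over multiples $t$ of $1/\lceil z\rceil$ is $O(1)$. So (16) is $O(z)$, and (15) is $O(1)$. ∎

## D Proof of Theorem 1(c)

Take both budgets equal to $1$, and let $K_1<K_2$ be the terciles of $G(1)$. Put $l_0(x)=0$, $l_1(x)=x-K_1$ and $l_2(x)=2x-K_1-K_2$. Define
$$g(x)=\max\{l_0(x_1)+l_1(x_2),\ \ l_1(x_1)+l_0(x_2),\ \ l_2(x_1)+l_2(x_2)\}.$$
Up to a constant transfer, every splitting has the form
$$g_1=\max\{l_0+\beta_1,\ l_1+\beta_2,\ l_2\},\qquad g_2=\max\{l_1-\beta_1,\ l_0-\beta_2,\ l_2\}.$$
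Let $f(S,c,\beta)=\sum_j\mathbb Eg_j(Y_j)$, where $Y_j=S_jG(c_j)$. This function is convex in $\beta$ and smooth near $(\mathbf 1,\mathbf 1,0)$. Its gradient in $\beta$ at $\beta=0$ is
$$\omega(S,c)=\big(\mathbb P(Y_1<K_1)-\mathbb P(K_1<Y_2<K_2),\ \ \mathbb P(K_1<Y_1<K_2)-\mathbb P(Y_2<K_1)\big).$$
At the initial state $\omega=0$, so $M(g)=f(\mathbf 1,\mathbf 1,0)$. This is strictly larger than $g(\mathbf 1)$ by Jensen's inequality. The matrix $J=(S_j\,\partial\omega_k/\partial S_j)_{k,j}$ is diagonal at that state, with entries $\mp\phi(\Phi^{-1}(1/3))$, so it is invertible.

We can therefore choose small constants $a,\eta,\rho>0$, and then a smaller $\delta>0$, so that the following hold on the set $\mathcal N$ of states with $|S-\mathbf 1|\le2\rho$, $c_j\le1$ and $c_1+c_2\ge2-2\delta$:

- $J^\top J\succeq\eta\,\mathrm{Id}$ and $f(S,c,0)\ge g(S)+a$;
- $f(S,c,-2a\omega)\le f(S,c,0)-a|\omega|^2$;
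- $|\omega|^2\ge\eta\delta$ whenever $|S-\mathbf 1|\ge\rho$.

Define
$$\psi(S,c)=f(S,c,0)-\varepsilon\big(|\omega|^2+\eta(c_1+c_2-2+\delta)\big),$$
where $0<\varepsilon\le a/2$ is small enough that $\psi\ge g$ on $\mathcal N$.

Both $f(\cdot,\cdot,0)$ and the coordinates of $\omega$ are sums of one-asset Black-Scholes prices. Their second-order terms cancel by the Black-Scholes equation. With $\Delta_j=S_j\,\partial\psi/\partial S_j$, Taylor's theorem thus gives, on $\mathcal N$,
$$\psi((1+r)S,\,c-r^2)=\psi(S,c)+\langle\Delta,r\rangle-\varepsilon\big(|Jr|^2-\eta|r|^2\big)+O(|r|^3).$$

The Investor starts with capital $\psi(\mathbf 1,\mathbf 1)=M(g)-\varepsilon\eta\delta$ and uses this hedge until $|S-\mathbf 1|\ge\rho$ or $c_1+c_2\le2-\delta$. For small $\zeta$ the state stays in $\mathcal N$ up to that time, and the Investor's wealth stays above $\psi-O(\zeta)$. If the game ends first, this covers $g$ up to $O(\zeta)$.

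Otherwise, under either stopping condition,
$$\psi\ge f(S,c,0)-2\varepsilon|\omega|^2\ge f(S,c,-2a\omega).$$
The Investor then switches to the asset-by-asset hedge for the splitting $\beta=-2a\omega$. By (7), this covers $g$ up to $O(\zeta^{1/4})$, uniformly over $\mathcal N$. Hence $V(g)\le M(g)-\varepsilon\eta\delta$. ∎
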